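# Random Starts versus Larger Neighborhoods in Local Search for Vertex Cover and Independent Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a random initial solution is worth in $k$-swap hill-climbing for MINIMUM VERTEX COVER, compared with a larger radius $k$. We consider $n$-vertex graphs of maximum degree $\Delta$ and measure a vertex cover by the approximation ratio of the complementary independent set. From the greedy cover, or from the trivial cover with an unfavorable vertex order, the worst-case ratio is $\Theta(\Delta)$ for every $k$. First, we show that a random vertex order improves the ratio to $(1+o(1))\Delta/\ln\ln\Delta$ in expectation, already for $k=1$. Thus, the plain random greedy algorithm is an $o(\Delta)$-approximation for MAXIMUM INDEPENDENT SET. Then, we prove that the order $\Delta/\log\log\Delta$ is tight for every fixed $k$, whichever improving swaps are chosen and even with $\exp(n/\Delta^{O(1)})$ independent starts. Finally, we show that the worst-case ratio remains $\Omega(\Delta/\log\Delta)$ for every radius up to $n/(64\Delta)$.

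## Introduction

A vertex cover of a graph is a set of vertices meeting every edge. Its complement is an independent set, so the following problem and MAXIMUM INDEPENDENT SET are solved by the same local search algorithms.

MINIMUM VERTEX COVER

**Input:** A graph $G=(V,E)$.
**Task:** Compute a vertex cover of $G$ with as few vertices as possible.

A *$k$-swap* changes the status of at most $k$ vertices, and it is *improving* if it yields a smaller vertex cover. Hill-climbing applies improving $k$-swaps until none is left, at which point the cover is *$k$-optimal*. Finding such a swap is W[1]-hard in general and fixed-parameter tractable for bounded degree (Fellows et al. 2012); see Komusiewicz and Morawietz (2026) for further parameters.

Katzmann and Komusiewicz (2017) made this search practical for $k\approx 20$. They started either from the *trivial* cover $V$ or from a *greedy* cover, which repeatedly takes a vertex covering the most uncovered edges. They observed that the radius needed to reach an optimum depends on the start, and asked how it relates to the number of random starts.

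We study a companion question: *does a random start give hill-climbing a guarantee that no radius provides for these two starts?* Let $\alpha$ be the independence number of $G$. The *ratio* of a vertex cover $C$ is $\alpha/|V\setminus C|$, which compares the best possible saving over the trivial cover with the saving achieved. The *ratio in expectation* of a random $C$ is $\alpha/\mathbb E|V\setminus C|$. To obtain the *random cover*, start with $V$, visit the vertices in uniformly random order, and drop each vertex that is not needed. The algorithm of Katzmann and Komusiewicz computes exactly this cover before its first 3-swap, if it starts from $V$ and the vertices are shuffled. The complement of the random cover is the familiar random greedy independent set.

The known guarantees for such simple algorithms are linear in the maximum degree $\Delta$. For $k$-optimal solutions, the worst-case ratio tends to $\Delta/2$ as $k$ grows (Hurkens and Schrijver 1989). A more elaborate local search reaches about $\Delta/5$ (Berman and Fürer 1994), and the minimum-degree greedy algorithm reaches $(\Delta+2)/3$ (Halldórsson and Radhakrishnan 1997). For the random greedy algorithm, the best general bound that we know of is $(\Delta+1)/2$ (Boppana, Halldórsson, and Rawitz 2020). On triangle-free graphs it gains a logarithmic factor (Shearer 1983). Veldt (2024) showed that the expected size of the random cover is at most twice the optimum.

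Sublinear ratios on general graphs have been obtained by other means. Subgraph removal gives $O(\Delta/\log\log\Delta)$ (Halldórsson and Radhakrishnan 1994), and convex relaxations give still better ratios (Halperin 2002; Bansal, Gupta, and Guruganesh 2018). We do not improve on these algorithms. Our subject is what hill-climbing itself achieves.

We show that the random cover has ratio at most $(1+o(1))\Delta/\ln\ln\Delta$ in expectation on every graph (Theorem 3). We then construct graphs on which hill-climbing from the random cover has ratio $\Omega(\Delta/(k\log\log\Delta))$, except with exponentially small probability (Theorem 7). Hence the worst-case ratio is $\Theta(\Delta/\log\log\Delta)$ for every fixed $k$. Finally, we prove a lower bound of $\Omega(\Delta/\log\Delta)$ for all $k\le n/(64\Delta)$ (Theorem 8). All three results hold for every rule that selects the improving swaps.

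**Preliminaries.** Graphs are finite, simple, and nonempty. We write $n=|V|$, and $\Delta$ is an upper bound on the degrees. For $S\subseteq V$, the set of vertices with a neighbor in $S$ is $N(S)$. Throughout, $J$ is the complement of the random cover, and its vertices are *picked*.

We use the usual Chernoff and Hoeffding bounds and the following variant. Let $S$ be a sum of 0/1-variables that are revealed one after another. Suppose that, given the past, the $j$th variable is 1 with probability at most a fixed number $p_j$, where $\sum_j p_j\le\mu$. Then successive conditioning and Markov's inequality give

$$\mathbb E z^S\le e^{(z-1)\mu}\quad (z\ge1),\qquad \Pr[S\ge y]\le (e\mu/y)^y\quad (y\ge\mu). \tag{1}$$

## On the Structure of Initial Covers

Every inclusion-minimal vertex cover has ratio at most $\Delta+1$. Up to a constant factor, no radius improves this for the greedy or the trivial start.

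**Observation 1.** *For all $\Delta\ge4$ and $k$, there is a graph of maximum degree at most $\Delta$ in which every greedy cover is $k$-optimal and has ratio at least $\lfloor\Delta/2\rfloor/2$. For a suitable vertex order, 1-swaps lead from the trivial cover to such a cover.*

*Proof.* Let $s=\lfloor\Delta/2\rfloor$, and let $H$ be an $s$-regular graph of girth greater than $k$ (Erdős and Sachs 1963), with $N$ vertices. Replace each vertex of $H$ by a clique of $s$ white vertices. Replace each edge by a black vertex adjacent to all vertices of the two corresponding cliques.

Black vertices have degree $2s$ and white vertices have degree $2s-1$. Thus, a greedy cover first takes all $sN/2$ black vertices and then all but one vertex of each clique. The same kind of cover arises from $V$ if the white vertices are visited first.

After a $k$-swap, the independent set contains $y\le k$ black vertices. They form a forest in $H$ and therefore exclude at least $y$ cliques. Hence the swap is not improving. □

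We now turn to the random cover. The set $J$ can be generated as follows. A vertex is *free* if it is neither picked nor adjacent to a picked vertex. In step $i$, we pick a uniformly random free vertex $v_i$, and we stop when none is left. Let $a_i$ be the number of free vertices before step $i$. Fix a maximum independent set $I$. We call its vertices *black* and all others *white*.

**Lemma 1.** *Up to any stopping time, the expected number of black vertices that cease to be free is at most $\Delta+1$ times the expected number of black picks.*

*Proof.* In step $i$, each free black vertex is picked with probability $1/a_i$ and ceases to be free with probability at most $(\Delta+1)/a_i$. Sum over vertices and steps. □

The next lemma is the main tool. Only white vertices can dominate black ones. So once few vertices are free, the white picks confine all black picks to a small set. The black picks were random, however, and the information about them must be paid for by steps in which there was little choice. The proof is an encoding argument (Morin, Mulzer, and Reddad 2017). The idea that part of an independent set confines the remainder is familiar from Kleitman and Winston (1982).

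**Lemma 2.** *Let $T>1$, and let $s$ be the number of steps with $a_i>n/T$. Let $b$ be the number of black vertices among $v_1,\dots,v_s$, and let $Y=I\setminus N(\{v_1,\dots,v_s\})$. Then*

$$\mathbb E\Big[b\ln\frac{n}{|Y|}\Big]\le \mathbb E\Big[\sum_{i=1}^{s}\ln\frac{4n}{a_i}\Big],$$

*where the expression on the left is zero when $b=0$.*

*Proof.* Each possible value $\sigma$ of $(v_1,\dots,v_s)$ has probability $P(\sigma)=\prod_{i\le s}1/a_i$. Define

$$Q(\sigma)=4^{-s}\,n^{-(s-b)}\,|Y|^{-b}.$$

For a given $s\ge1$, there are $2^s$ ways to color the positions. Given the colors, there are at most $n^{s-b}$ choices for the white entries. These determine $Y$, because $I$ is independent. All black entries lie in $Y$, so there are at most $|Y|^b$ choices for them. Thus $\sum_\sigma Q(\sigma)\le\sum_{s\ge1}2^{-s}=1$.

By Jensen's inequality, $\mathbb E\ln(Q/P)\le0$. The claim follows since

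$$\ln\frac QP=b\ln\frac n{|Y|}-\sum_{i\le s}\ln\frac{4n}{a_i}. \qquad\square$$

## A Guarantee for One Random Start

Lemma 2 holds for all thresholds $T$ simultaneously. Roughly speaking, each doubling of $\ln T$ forces another $\Omega(\alpha/\Delta)$ picks.

**Theorem 3.** *For every graph of maximum degree at most $\Delta$,*

$$\mathbb E|J|\ge(1-o(1))\,\frac{\ln\ln\Delta}{\Delta}\,\alpha,$$

*where $o(1)$ depends only on $\Delta$ and tends to zero as $\Delta\to\infty$. Consequently, for every $k\ge1$, hill-climbing from the random cover has ratio at most $(1+o(1))\Delta/\ln\ln\Delta$ in expectation.*

*Proof.* Let $\Delta$ be large, and write $\beta=\mathbb E|J|$, $\lambda=\ln\ln\Delta$, and $g=\alpha/(\Delta+1)$. We may assume $\beta\le\lambda g$. Every maximal independent set has at least $n/(\Delta+1)$ vertices, so $n\le\lambda\alpha$.

Fix $T\in[\lambda^2,\sqrt\Delta\,]$ and use the notation of Lemma 2. Let $q=\lceil\lambda\beta\rceil\le2\lambda^2g$, and let $b'\le b$ count the black picks in the first $\min(s,q)$ steps.

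With probability at least $1-1/\lambda$, we have $|J|\le q$. In that case, at most $n/T\le\alpha/\lambda$ black vertices are free after these steps. By Lemma 1,

$$\mathbb E b'\ge(1-1/\lambda)^2g.$$

Let $\mathcal E$ be the event $|J|\le n/T$. It fails with probability at most $\beta T/n\le\lambda/\sqrt\Delta$. Since $b'\le q$,

$$\mathbb E[b\,\mathbf 1_{\mathcal E}]\ge\mathbb E b'-q\lambda/\sqrt\Delta\ge(1-o(1))g.$$

After step $s$, each vertex of $Y$ is picked or free. Hence $|Y|\le2n/T$ on $\mathcal E$. Outside $\mathcal E$, the quantity $b\ln(n/|Y|)$ is still nonnegative. The left side of Lemma 2 is therefore at least $(1-o(1))g\ln(T/2)$.

Put $L=\ln(4T)$ and $x_i=\ln(4n/a_i)$. Then $i\le s$ if and only if $x_i<L$. We have shown that

$$\mathbb E\Big[\sum_{i=1}^{|J|}x_i\,\mathbf 1_{x_i<L}\Big]\ge(1-o(1))\,gL,$$

uniformly for $L$ between $L_0=\ln(4\lambda^2)$ and $L_1=\ln(4\sqrt\Delta)$.

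Divide by $L^2$ and integrate over this interval. On the left, each pick contributes at most $x_i\int_{x_i}^\infty L^{-2}\,dL=1$. Thus

$$\beta\ge(1-o(1))\,g\ln(L_1/L_0)=(1-o(1))\,g\ln\ln\Delta.$$

The second claim follows because improving swaps only enlarge the independent set. □

We also obtain a bound on the size of the cover itself. Its assumption holds, for example, after the reduction of Nemhauser and Trotter (1975).

**Corollary 4.** *If a minimum vertex cover has $\tau\ge n/2$ vertices, then the expected size of the random cover is at most $\big(2-(1-o(1))\ln\ln\Delta/\Delta\big)\tau$.*

*Proof.* The expected size is $\tau+\alpha-\mathbb E|J|$. Apply Theorem 3 and $\alpha\le\tau$. □

The assumption cannot be dropped: on a star with $\Delta$ leaves, the factor is $2-2/(\Delta+1)$.

## A Matching Lower Bound

We construct a graph with a large independent set of black vertices, nearly all of which become dominated by few white picks. As the preceding proof suggests, we use about $\log\log\Delta$ time scales, with one type of gadget for each.

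The difficulty is that some black vertices are picked early. If white vertices dominate all but an $\eta$-fraction of the nearby black vertices, then $h$ black picks leave only an $\eta^h$-fraction of these white vertices free. Our gadget therefore offers, for each $j$, a way of doing its job with $j$ weaker picks. The sizes are tuned so that $h$ black picks typically lead to $j=O((h+1)^2)$.

**The construction.** Let $\ell_1$ be a sufficiently large integer constant. Set $\ell_{i+1}=8\ell_i$ and $K_i=e^{\ell_i}$, so that $K_{i+1}=K_i^8$. Let $m$ be a large integer and define $q$ by $K_q<m\le K_{q+1}$. Then $q=O(\log\log m)$.

Fix $1\le i<q$ and write $\ell=\ell_i$ and $K=K_i$. A *gadget of level $i$* consists of *families* $F_1,\dots,F_\ell$ of white vertices:

- The family $F_j$ induces a disjoint union of $j$ cliques, each with $\lceil mK^{-3+1/\sqrt j}\rceil$ vertices.
- Any two vertices in different families of the gadget are adjacent.
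- Each $w\in F_j$ is assigned the number $\eta_w=K^{-1/j}$.

A gadget has at most $\ell^2$ cliques and at most $2\ell^2m/K^2$ vertices. A *cluster* is a disjoint union of one gadget of each level, so it has at most $m$ vertices.

Set $r=161$, $N=m^2$, and $p=K_2^{-2}$. Take $r$ *groups* of $N$ clusters each, and add $\lfloor pmN\rfloor$ black vertices. Each black vertex chooses a uniformly random cluster from each group. It is joined to each vertex $w$ of these clusters with probability $1-\eta_w$. All choices are independent, and there are no further edges.

By (1), a given cluster is chosen more than $m$ times with probability at most $2^{-m}$. Thus, with probability at least $1/2$, the maximum degree is at most $rm$.

**Deferred decisions.** To generate the random order, give each vertex an independent uniform *time* in $[0,m)$. When a vertex is visited, we reveal only its cluster choices, if it is black, and its edges to the vertices picked so far. A picked black vertex *hits* the $r$ clusters it has chosen.

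Suppose that a white vertex $w$ is visited when its cluster has $h$ hits. Then $w$ has no picked black neighbor with probability $\eta_w^h$. Without changing the distribution of $J$, we may therefore draw independent *tolerances* $g_w$ in advance, with $\Pr[g_w\ge h]=\eta_w^h$. We then pick $w$ exactly if $g_w\ge h$ and $w$ has no picked white neighbor. We call $w$ *$h$-tolerant* if $g_w\ge h$.

For a cluster $x$, let $f_x(t)$ be the product of $\eta_w$ over all $w\in x$ picked before time $t$. Let $\bar f_\gamma(t)$ be the average of $f_x(t)$ over group $\gamma$. These quantities do not increase with $t$. Given the past, a black vertex with time $t$ is picked with probability $\prod_\gamma\bar f_\gamma(t)$.

**Lemma 5.** *Consider a gadget of level $i$ in a cluster $x$, and let $\ell=\ell_i$ and $K=K_i$. The gadget contains at most $\ell$ vertices of $J$. Moreover, there are two properties, called reliable and frugal, that depend only on the times and tolerances of its vertices and satisfy the following.*

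1. *The gadget is reliable with probability at least $1-K^{-1/2}/4$. If it is reliable, and $x$ has at most $\ell$ hits before time $K$ and none in $[K,K^8)$, then $f_x(K^8)\le1/K$.*
2. *The gadget is frugal with probability at least $1-1/\ell$. If it is frugal and $x$ has $h$ hits in total, then it contains at most $64(h+1)^3$ vertices of $J$.*

*Proof.* If the first pick in the gadget lies in $F_j$, then so do all others. Hence there are at most $j\le\ell$ picks.

Let

$$\rho_j(h)=K^{-3+1/\sqrt j-h/j}.$$

For $t\le m$, the expected number of $h$-tolerant vertices with time less than $t$ in a clique of $F_j$ lies between $\rho_j(h)t$ and $2\rho_j(h)t$. So there is such a vertex with probability at most $2\rho_j(h)t$, and there is none with probability at most $e^{-\rho_j(h)t}$.

*Part 1.* Call the gadget *reliable* if the following hold for all $0\le h\le\ell$ and all $j$.

- (a) No vertex has time less than $K$.
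- (b) Some $\ell$-tolerant vertex of $F_\ell$ has time less than $K^5$.
- (c) If $\rho_j(h)<K^{-7}$, then no $h$-tolerant vertex of $F_j$ has time less than $K^5$.
- (d) If $\rho_j(h)\ge K^{-7}$, then each clique of $F_j$ has an $h$-tolerant vertex with time less than $K^8$.

Since $\rho_\ell(\ell)\ge K^{-4}$ and $K^8<m$, the failure probability is at most

$$2\ell^2/K+e^{-K}+(\ell+1)\ell^2(2K^{-2}+e^{-K})\le K^{-1/2}/4.$$

Now suppose that the gadget is reliable and that $x$ has $h\le\ell$ hits before time $K$ and none in $[K,K^8)$. By (a), every vertex of the gadget that is visited before time $K^8$ faces exactly $h$ hits. By (b), the first $h$-tolerant vertex has time less than $K^5$, and it is picked. By (c), its family $F_j$ satisfies $\rho_j(h)\ge K^{-7}$. By (d), one vertex of each of the $j$ cliques of $F_j$ is then picked before time $K^8$. Thus $f_x(K^8)\le(K^{-1/j})^j=1/K$.

*Part 2.* For each integer $1\le H\le\ell^{1/3}$, let $t_H=K^{3-3/(16H)}$. Call the gadget *frugal* if the following hold for all such $H$.

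- (e) Some $H$-tolerant vertex of $F_{4H^2}$ has time less than $t_H$.
- (f) No vertex of a family $F_j$ with $j\ge64H^2$ has time less than $t_H$.

We have $\rho_{4H^2}(H)\,t_H=K^{1/(16H)}$, and $\rho_j(0)\,t_H\le K^{-1/(16H)}$ for $j\ge64H^2$. So the failure probability is at most $3\ell^3\exp(-\ell^{2/3}/16)\le1/\ell$.

Suppose that the gadget is frugal, and let $H=h+1$. If $H>\ell^{1/3}$, there are at most $\ell<H^3$ picks. Otherwise, the vertex given by (e) is picked unless an earlier vertex of the gadget was picked. In either case, the first pick has time less than $t_H$. By (f), it lies in a family $F_j$ with $j<64H^2$. □

Gadgets work when there are few hits, and there are few hits when the gadgets of the previous level have worked. We now combine these facts by induction over time.

**Lemma 6.** *Taken over both the random graph and the random order, $\mathbb E|J|=O(Nq)$.*

*Proof.* Let *phase 1* be the interval $[0,K_2)$. For $2\le i\le q$, let *phase $i$* be $[K_i,K_{i+1})$. Let $\mathcal A$ be the event that

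- each phase $i$ contains the times of at most $2pK_{i+1}N$ black vertices, and
- for each $i<q$, each group has at most $K_i^{-1/2}N/2$ unreliable gadgets of level $i$.

Different gadgets are reliable independently, and $N/K_i\ge m$ for $i\le q$. By the Chernoff and Hoeffding bounds, $\mathcal A$ fails with probability $e^{-\Omega(m)}$. Fix times and tolerances for which it holds. The remaining randomness is revealed one black vertex at a time.

Set $\varphi_1=1$ and $\varphi_i=K_i^{-1/16}$ for $i\ge2$. Call a black vertex with time $t$ in phase $i$ *regular* if it is picked and $\bar f_\gamma(t)\le\varphi_i$ for every group $\gamma$. Given the past, it is regular with probability at most $\varphi_i^{r-1}$. For a set $X$ of clusters of one group, it is regular and hits $X$ with probability at most $\varphi_i^{r-1}|X|/N$.

The sum of $\varphi_i^{r-1}$ over the black vertices of phase $i$ is at most

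$$2pK_{i+1}N\varphi_i^{r-1}\le 2N/K_i^2. \tag{2}$$

For $i=1$, this uses $p=K_2^{-2}$. For $i\ge2$, it uses $\varphi_i^{r-1}=K_i^{-10}$. The bounds in (2) sum to at most $N$. Hence (1) applies with $\mu=|X|$ to the total number of regular hits of $X$.

Let $\mathcal B$ be the event that, for each $i\le q$,

- phase $i$ has fewer than $N/K_i$ regular vertices, and
- each group has fewer than $N/K_i$ clusters with at least $\ell_i$ regular hits in total.

By (1) and (2), the first condition fails with probability at most $(2e/K_i)^{N/K_i}\le2^{-m}$. For the second, take a union bound over all sets $X$ of $u=\lceil N/K_i\rceil$ clusters of a group. The failure probability is at most

$$\binom Nu\Big(\frac e{\ell_i}\Big)^{\ell_iu}\le\Big(e\,(e^2/\ell_i)^{\ell_i}\Big)^u\le2^{-m}.$$

Thus $\mathcal B$ fails with probability $e^{-\Omega(m)}$.

We claim that on $\mathcal A\cap\mathcal B$ every black pick is regular. This is trivial in phase 1. Suppose that it holds through phase $i<q$, and consider a group $\gamma$. Discard the clusters that have an unreliable gadget of level $i$, have at least $\ell_i$ hits before time $K_{i+1}$, or are hit in phase $i$. By Lemma 5, every remaining cluster satisfies $f_x(K_{i+1})\le1/K_i$. Therefore

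$$\bar f_\gamma(K_{i+1})\le\tfrac12K_i^{-1/2}+3/K_i\le K_i^{-1/2}=\varphi_{i+1}.$$

Since $\bar f_\gamma$ does not increase, the claim holds in phase $i+1$.

It remains to count the picks. On $\mathcal A\cap\mathcal B$, at most $\sum_iN/K_i\le N$ of them are black. Let $h_x$ be the number of regular hits of cluster $x$. For all times and tolerances satisfying $\mathcal A$, inequality (1) gives $\mathbb E e^{h_x}\le e^{e-1}$, and hence $\mathbb E(h_x+1)^3=O(1)$.

On $\mathcal A\cap\mathcal B$, a gadget of level $i$ in $x$ contains at most

$$64(h_x+1)^3+\ell_i\,\mathbf 1_{\text{not frugal}}$$

picks. By Lemma 5, its expected contribution is $O(1)$, and there are fewer than $rNq$ gadgets. Finally, the graph has $O(m^3)$ vertices, so the complement of $\mathcal A\cap\mathcal B$ contributes $o(1)$. □

Two simple modifications now take care of the swaps and of repeated starts.

**Theorem 7.** *There are constants $c>0$ and $\Delta_0$ such that, for all $k\ge1$ and $\Delta\ge\Delta_0k$, there are arbitrarily large graphs of maximum degree at most $\Delta$ with the following properties. The random cover is always $k$-optimal, and with probability at least $1-\exp(-n/(6\Delta^4))$ its ratio is at least*

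$$\frac{c\,\Delta}{k\ln\ln\Delta}.$$

*The same bound holds for its ratio in expectation.*

*Proof.* Let $d=\lfloor\Delta/k\rfloor$ and $m=\lfloor d/r\rfloor$. The degree bound in the construction holds with probability at least $1/2$. By Lemma 6, some outcome $G_0$ thus has maximum degree at most $d$ and an expected number $\beta_0=O(Nq)$ of picks. It has $n_0\le(r+1)m^3\le\Delta^3$ vertices. Its black vertices are independent, so

$$\alpha(G_0)/\beta_0=\Omega(m/q)=\Omega\big(\Delta/(k\ln\ln\Delta)\big).$$

Take $z$ disjoint copies of $G_0$ and replace every vertex by $k$ pairwise nonadjacent twins. The resulting graph has $n=zkn_0$ vertices, maximum degree at most $\Delta$, and independence number $zk\,\alpha(G_0)$.

A maximal independent set of this graph is a union of twin classes. Adding any vertex to it requires removing an entire class, so its complement is $k$-optimal.

The first appearances of the classes in a random order are themselves in uniformly random order. Thus $|J|/k$ is a sum of $z$ independent variables in $[0,n_0]$, each with mean $\beta_0$. This proves the claim about the expectation. Moreover, $z\beta_0\ge zn_0/(d+1)\ge n/(2\Delta)$, so the Chernoff bound gives

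$$\Pr\big[|J|\ge2zk\beta_0\big]\le\exp\big(-z\beta_0/(3n_0)\big)\le\exp\big(-n/(6\Delta^4)\big).\qquad\square$$

By a union bound, even the best of $\exp(n/(12\Delta^4))$ starts obeys this lower bound with probability tending to 1 as $n$ grows.

## Larger Neighborhoods and More Starts

The bound of Theorem 7 weakens as $k$ grows. We next show that even a radius linear in $n$ gains at most a logarithmic factor over the ratio $\Theta(\Delta)$. As in the bottleneck argument of Jerrum (1992), we exhibit a barrier that separates the start from all good solutions.

**Theorem 8.** *For every sufficiently large $\Delta$, there are arbitrarily large graphs of maximum degree at most $\Delta$ with the following property. With probability at least $1-\exp(-n/(2000\Delta))$, every cover reachable from the random cover by improving swaps of size at most $n/(64\Delta)$ has ratio $\Omega(\Delta/\log\Delta)$.*

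*Proof.* Let $D=\lceil\log_2\Delta\rceil+9$, $s=\lfloor\Delta/D\rfloor$, and $u=\lfloor\Delta/20000\rfloor$. Let $x$ be any positive integer and $N=32x$.

Take $uN$ black vertices and $D$ partitions of them, each into $N$ parts of size $u$. For every part, add a clique of $s$ white vertices that are adjacent to all its members. The degrees are at most $\Delta$, and $n\le2\Delta N$. In particular, the swaps under consideration have size at most $x$.

*Choice of the partitions.* We require the following expansion property.

$$\text{Every set of } y\le x \text{ black vertices is adjacent to at least } Dy/2 \text{ cliques.}\tag{3}$$

The standard probabilistic argument applies. Choose the partitions independently and uniformly, and reveal the parts of $y$ given vertices one at a time. Each of the $Dy$ revealed parts repeats an earlier one with conditional probability at most $2y/N$. So the given set violates (3) with probability at most $2^{Dy}(2y/N)^{Dy/2}$. The probability that some set of size $y$ violates it is at most

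$$\Big(\frac{euN}{y}\Big(\frac{8y}N\Big)^{D/2}\Big)^y\le(32eu\,2^{-D})^y\le4^{-y}.$$

These bounds sum to less than 1. We fix partitions satisfying (3).

*The random cover.* At every step, either all or none of the vertices of a clique are free. Call a free black vertex *exposed* if at least $D/4$ of its cliques are free. Let $X_i$ indicate that step $i$ picks an exposed vertex. Let $Z_i$ be the number of exposed vertices adjacent to the vertex picked in step $i$. At most one of $X_i$ and $Z_i$ is nonzero, and $Z_i\le u$.

If there are $w$ exposed vertices before step $i$, the conditional expectations satisfy $\mathbb EX_i=w/a_i$ and $\mathbb EZ_i\ge wsD/(4a_i)$. Let $\kappa=4e/(sD)$. Since $sD\ge\Delta/2$, we have $\kappa u\le0.0011$. By convexity,

$$e^{X_i-\kappa Z_i}\le1+(e-1)X_i-(1-1/e)\kappa Z_i,$$

and the right side has conditional expectation at most 1.

Write $X=\sum_iX_i$. Since $\sum_iZ_i\le uN$, we obtain $\mathbb Ee^X\le e^{\kappa uN}$, and thus

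$$\Pr[X>x/12]\le e^{(0.0011-1/384)N}\le e^{-N/1000}\le e^{-n/(2000\Delta)}.$$

Assume from now on that $X\le x/12$. A black pick that is not exposed is adjacent to fewer than $D/4$ cliques that are adjacent to no earlier black pick. Applying (3) to the first $y\le x$ black picks gives $Dy/2\le Dy/4+3DX/4$, that is, $y\le3X\le x/4$. Hence $J$ contains at most $x/4$ black vertices. Every clique not adjacent to one of them contributes a vertex to $J$, so

$$|J|\ge DN-Dx/4.$$

*The barrier.* By (3), an independent set with between $x$ and $2x$ black vertices has size at most

$$2x+DN-Dx/2<DN-Dx/4.$$

Hill-climbing never visits such a set, and swaps of size at most $x$ cannot jump over this range. Every independent set that it reaches therefore has fewer than $x$ black vertices and at most $DN+x\le2DN$ vertices in total. Since $\alpha\ge uN$, the ratio is at least $u/(2D)=\Omega(\Delta/\log\Delta)$. □

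In contrast, sufficiently many starts reach any ratio without further swaps.

**Observation 2.** *For every graph and every $\rho\ge1$, the random cover has ratio at most $\rho$ with probability at least $e^{-n/\rho}/(en)$.*

*Proof.* It suffices that the first $t=\lceil\alpha/\rho\rceil$ vertices of the order lie in a fixed maximum independent set. This has probability $\binom\alpha t/\binom nt\ge(\alpha/(en))^t$. Now use $t\le\alpha/\rho+1$ and $\alpha\ln(en/\alpha)\le n$. □

Consider, for example, a target ratio of $\Delta/\log^2\Delta$, with $\Delta$ large and $n$ large in terms of $\Delta$. At radius 1, it is reached with high probability by $\exp(O(n\log^2\Delta/\Delta))$ starts. At radius $n/(64\Delta)$, the worst case still requires $\exp(\Omega(n/\Delta))$ starts.

## Conclusion

For large $\Delta$, shuffling the vertices gives hill-climbing a worst-case guarantee that no radius provides for the greedy start or for an arbitrary vertex order. For every fixed radius, the resulting ratio for the independent set is $\Theta(\Delta/\log\log\Delta)$. Improving this order by restarts requires a number of them that is exponential in $n$. These statements are asymptotic, and we make no claim about benchmark instances.

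We have not determined the dependence on a growing radius. For $k\le\log\Delta$, our bounds place the worst-case ratio between

$$\Omega\Big(\frac{\Delta}{\min(k\log\log\Delta,\ \log\Delta)}\Big)\qquad\text{and}\qquad O\Big(\frac{\Delta}{\log\log\Delta}\Big).$$

It would be interesting to know whether some rule for choosing the swaps attains the lower bound. It is also open whether the leading constant in Theorem 3 is optimal, and whether the bound of Corollary 4 has the right order.
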